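# Koopman Principal Angles for Matérn Kernels and Independent Snapshots: Lower Bounds and a Kernel PCA Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The principal angle decomposition (PAD) of Conradie, Boullé, Loiseau, Brunton and Colbrook is a dynamics-informed alternative to SVD truncation of Koopman models. We determine how much its reproducing kernel version can gain, for every Matérn kernel of Sobolev order $s>d/2$ in dimension $d\ge2$. The data are $N$ independent snapshot pairs with bounded, compactly supported, overlapping marginal densities, subject to a nondegeneracy condition at fixed points. With high probability, the $j$th principal angle is comparable to $(j/N)^{s/d}$ for all $j\le N$, up to a logarithmic factor in the plane. As $N\to\infty$, the leading rescaled angles and principal observables converge to those of a weighted kernel PCA problem whose weight depends only on the two marginal densities. For a uniformly sampled invariant set of a volume-preserving map, PAD and SVD therefore select the same limiting subspace at every fixed rank with a spectral gap. Examples show that PAD can be far worse than the SVD, and can discard exact eigenfunctions that the dictionary resolves. The proofs identify the principal angles with the spectrum of a random capacity and homogenize that capacity.

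## 1. Introduction

Koopman methods replace a nonlinear map by a linear operator on observables and compress that operator to a finite dictionary. In kernel extended dynamic mode decomposition [2, 3], the dictionary has one function per snapshot, so a second compression is usually needed. The standard choice is a truncated SVD of the Gram matrix, which is uncentered kernel PCA [4]. It depends only on where the states were sampled, and it can discard dynamically important observables [5].

Conradie et al. [1] proposed ranking observables by the principal angles between the dictionary and its image. Keeping the smallest angles gives the principal angle decomposition. In their $L^2$ experiments, PAD clearly outperforms the SVD at short horizons. They also define it on a reproducing kernel Hilbert space (RKHS), where the angles can be computed exactly from the data. There they note that trajectory data make most angles vanish, so the ranking says little. For independent snapshots no angle vanishes, which leaves the following question.

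> *With independent snapshots, how small can the RKHS principal angles be, and how much can PAD improve on the SVD?*

We answer it for a fixed Matérn kernel in dimension $d\ge2$, under the sampling assumptions of Hypothesis 2.1. We obtain (i) lower and upper bounds on all $N$ angles, which match up to constants when $d\ge3$; (ii) exact asymptotics for the leading angles and observables, in which the map enters only through the density of the image points; and (iii) examples that separate PAD from the SVD and from the best subspace of the same dimension. In particular, the limits are unchanged if each image point is replaced by an independent draw from the same distribution. Table 1 lists the results. None of them concerns the $L^2$ version of PAD.

**Table 1.** Results for Matérn kernels under Hypothesis 2.1.

| Quantity | Conclusion | Statement |
|---|---|---|
| Leading angles and observables | Weighted kernel PCA limit | Theorem 3.1 |
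| All angles | Lower and upper bounds | Theorem 3.2 |
| PAD versus SVD, uniform invariant density | Same limit, given a spectral gap | Corollary 3.3 |
| PAD versus the best subspace | Forecast error $1$ versus $0$ in an example | Proposition 6.1 |
| PAD versus SVD, nonuniform density | Initialization error near $1$ versus near $0$ in an example | Proposition 6.2 |

Section 2 gives the setting and reviews earlier work. Section 3 states the theorems and reduces them to a capacity problem. Section 4 develops local estimates, which Section 5 uses to solve that problem. Section 6 contains the examples.

## 2. Kernel approximations of the Koopman operator

### 2.1. The kernel and the data

Let $\mathcal X$ be $\mathbb R^d$ or a rectangular flat torus, with $d\ge2$. Fix $\sigma>0$ and a real number $s>d/2$, and put $\nu=s-d/2$. Let $\mathcal H=H^s(\mathcal X)$ with norm
$$\|u\|=\|(\sigma^2-\Delta)^{s/2}u\|_{L^2}.$$
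Its reproducing kernel $\mathfrak K$ is a positive multiple of the Matérn kernel of order $\nu$, periodized on the torus. For a map $F$, the Koopman operator $\mathcal Kg=g\circ F$ satisfies $\mathcal K^*\mathfrak K_x=\mathfrak K_{F(x)}$.

**Hypothesis 2.1.** The snapshots $(x_i,y_i)$, $1\le i\le N$, are independent copies of a fixed random pair $(x,y)$ with the following properties.

1. The points $x$ and $y$ have bounded densities $\rho_X$ and $\rho_Y$ that vanish outside a compact box $\Omega$, and $\int\rho_X\rho_Y>0$. On the torus, $\Omega=\mathcal X$.
2. There is a constant $C$ with $\mathbb P(|x-y|\le\tau)\le C\tau^d$ for all $\tau>0$.

For $y=F(x)$, the second condition holds if $F$ is $C^1$ and $DF-I$ is invertible at every fixed point in $\Omega$. It also holds if $x$ and $y$ are independent. Some such condition is necessary, since the identity map makes every angle zero.

We write $X=\{x_i\}$ and $Y=\{y_i\}$. Constants $c,C>0$ do not depend on $N$ and may change from line to line. The symbols $O_{\mathbb P}(1)$ and $o_{\mathbb P}(1)$ denote sequences that are bounded in probability and that tend to zero in probability.

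### 2.2. Two truncations

The dictionary spans $\mathcal V_X=\operatorname{span}\{\mathfrak K_{x_i}\}$. Put $\mathcal V_Y=\operatorname{span}\{\mathfrak K_{y_i}\}$, which equals $\mathcal K^*\mathcal V_X$ when $y_i=F(x_i)$. The principal angles $\theta_1\le\dots\le\theta_N$ and principal observables are given by orthonormal bases $(u_j)$ of $\mathcal V_X$ and $(v_j)$ of $\mathcal V_Y$ with $\langle u_i,v_j\rangle=\delta_{ij}\cos\theta_j$. Almost surely the $2N$ data points are distinct, so $\theta_1>0$.

PAD of rank $r$ uses the orthogonal projection $P_r^{\rm pad}$ onto $\operatorname{span}\{u_1,\dots,u_r\}$. This is the algorithm of [1, Section 3.3] with its numerical cut-off set to zero. SVD truncation uses the projection $P_r^{\rm svd}$ onto the $r$ leading eigenvectors of $N^{-1}\sum_i\mathfrak K_{x_i}\otimes\mathfrak K_{x_i}$, where $u\otimes u=\langle\cdot,u\rangle u$. For either projection $P$, the forecast of $g(F^n(x_0))$ is
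$$\Gamma_P(g,x_0,n)=\langle g,(P\mathcal K^*P)^n\mathfrak K_{x_0}\rangle,\qquad n\ge1.$$

For a bounded weight $w\ge0$ on $\Omega$ with $\int w>0$, define $T_w$ on $\mathcal H$ by
$$\langle T_wf,f\rangle=\int w|f|^2\,dx .$$
This compact operator has infinite rank. Let $\lambda_1(w)\ge\lambda_2(w)\ge\dots$ be its positive eigenvalues. When $\lambda_r(w)>\lambda_{r+1}(w)$, let $P_r(w)$ be its leading spectral projection of rank $r$. This is kernel PCA with weight $w$. The law of large numbers for Hilbert–Schmidt operators gives
$$\Big\|\frac1N\sum_i\mathfrak K_{x_i}\otimes\mathfrak K_{x_i}-T_{\rho_X}\Big\|\to0\quad\text{almost surely}. \tag{2.1}$$

### 2.3. Related methods

*Subspace invariance.* Haseli and Cortés [6] related the largest principal angle to worst-case prediction error. The convergence theorem for angles in [1] treats a fixed dictionary in $L^2$, whereas here the dictionary grows with the data. Shah and Cortés [7, 8] prune subspaces using principal vectors, including in an RKHS. They use $\mathcal K$ instead of $\mathcal K^*$ and recompute the angles after each removal, so our theorems do not cover their method. They also do not cover kernel canonical correlation analysis [9], which uses a different inner product. We know of no earlier large-data asymptotics for the angles between $\mathcal V_X$ and $\mathcal V_Y$.

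*Norms of interpolants.* Rakhlin and Zhai [10] bounded the norm of Laplace kernel interpolants of noisy data using bumps of nearest-neighbor radius. Buchholz [11] treated a range of Sobolev kernels. Section 4.2 extends this bump construction, and the bounded-overlap argument there is Stone's [12]. Our problem requires the exact leading term of the norm as well as its order.

*Homogenization.* Many small obstacles are known to produce a zeroth-order term in a limiting energy [13, 14]. We define that term through superadditivity, as in stochastic homogenization [15]. The eigenvalue estimate behind our lower bound is of Birman–Solomyak type [16].

## 3. Principal angles in the large-data limit

### 3.1. Main results

The *bulk case* is $d\ge3$, or $d=2$ and $s<2$. The *planar case* is $d=2$ and $s\ge2$. It includes the $H^3(\mathbb R^2)$ kernel used for the Duffing oscillator in [1]. Put
$$a_N=N^{2s/d}\Lambda_N,\qquad
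\Lambda_N=\begin{cases}1&\text{in the bulk case},\\ \pi\log N&d=2,\ s>2,\\ 2\pi\log\log N&d=s=2.\end{cases}$$

**Theorem 3.1 (Continuum limit).** *Let $d\ge2$ and $s>d/2$. There is a function $\gamma:[0,\infty)^2\to[0,\infty)$, depending only on $d$ and $s$, such that under Hypothesis 2.1,*
$$\Big\|\frac1{a_N}\sum_{j=1}^N\frac{u_j\otimes u_j}{\sin^2\theta_j}-T_w\Big\|=o_{\mathbb P}(1),\qquad w=\gamma(\rho_X,\rho_Y). \tag{3.1}$$
*Consequently, for each fixed $j$ and each fixed $r$ with $\lambda_r(w)>\lambda_{r+1}(w)$,*
$$\sqrt{a_N}\,\sin\theta_j\to\lambda_j(w)^{-1/2},\qquad \|P_r^{\rm pad}-P_r(w)\|\to0$$
*in probability. The function $\gamma$ is symmetric, nondecreasing in each variable, homogeneous of degree $2s/d$, and positive exactly when both arguments are positive. In the planar case,*
$$\gamma(a,b)=c_s\,ab\,(a+b)^{s-2},\qquad 0<c_s<\infty,\quad c_2=4\pi .$$

If the sampling density $\rho$ is invariant, then $w=\gamma(1,1)\rho^{2s/d}$. All maps that preserve $\rho$ and satisfy Hypothesis 2.1 thus have the same limit, whether they are rotations or chaotic.

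**Theorem 3.2 (Bounds on all angles).** *Let $d\ge2$ and $s>d/2$, and assume Hypothesis 2.1. For every $\varepsilon>0$ there is $C$ such that, for all large $N$, with probability at least $1-\varepsilon$,*
$$\frac1{C\sqrt{\Lambda_N}}\Big(\frac jN\Big)^{s/d}\le\sin\theta_j\le C\Big(\frac jN\Big)^{s/d}\qquad\text{for all }1\le j\le N .$$

By Theorem 3.1, the lower bound has the right order for every fixed $j$, also in the planar case. In the bulk case, the fraction of angles below a fixed threshold $\theta_*$ is of order $\theta_*^{d/s}$. This is true even when $y$ is independent of $x$.

**Corollary 3.3 (No gain over the SVD).** *In the setting of Theorem 3.1, suppose that $\rho_X=\rho_Y$ is uniform on some set, and that $\lambda_r(\rho_X)>\lambda_{r+1}(\rho_X)$. Then $\|P_r^{\rm pad}-P_r^{\rm svd}\|\to0$ in probability. If also $y=F(x)$ and $\mathcal K$ is bounded on $\mathcal H$, then for each fixed $n$,*
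$$\sup_{x_0\in\mathcal X,\ \|g\|\le1}\big|\Gamma_{P_r^{\rm pad}}(g,x_0,n)-\Gamma_{P_r^{\rm svd}}(g,x_0,n)\big|=o_{\mathbb P}(1).$$

*Proof.* Here $w$ is a positive multiple of $\rho_X$. By (2.1) and Theorem 3.1, both projections converge to $P_r(\rho_X)$. The second claim follows because $\|\mathfrak K_{x_0}\|$ is constant. ∎

### 3.2. Principal angles as a capacity

For $b\in\mathbb C^N$, define
$$\mathcal C(b)=\min\{\|u\|^2:\ u(x_i)=b_i,\ u(y_i)=0\text{ for all }i\}.$$
For a function $f$, write $\mathcal C(f)$ for $\mathcal C((f(x_i))_i)$. This is the energy of a condenser in which $Y$ is grounded and $X$ is held at potential $f$. Its square root is a seminorm.

**Lemma 3.4.** *For $f\in\mathcal H$, we have $\mathcal C(f)=\sum_j|\langle f,u_j\rangle|^2/\sin^2\theta_j$.*

*Proof.* The constraints say that $u\perp\mathcal V_Y$ and $\langle u,u_j\rangle=\langle f,u_j\rangle$ for all $j$. The vectors $n_j=(u_j-\cos\theta_j\,v_j)/\sin\theta_j$ are orthonormal and lie in $\mathcal V_Y^\perp$. For $u\perp\mathcal V_Y$, we have $\langle u,u_j\rangle=\sin\theta_j\langle u,n_j\rangle$. The minimizer is therefore $\sum_j\langle f,u_j\rangle n_j/\sin\theta_j$. ∎

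The theorems rest on the next proposition, which is proved in Section 5.

**Proposition 3.5 (Capacity asymptotics).** *There is a function $\gamma$ with the properties listed in Theorem 3.1 such that, under Hypothesis 2.1, the following hold.*

*(a) There are random $m_i\ge0$ with $\sum_im_i=O_{\mathbb P}(a_N)$ such that $\mathcal C(b)\le\sum_im_i|b_i|^2$ for all $b$.*

*(b) For every $f\in C(\Omega)$, $\ \mathcal C(f)/a_N\to\int w|f|^2$ in probability, where $w=\gamma(\rho_X,\rho_Y)$.*

*Proof of Theorem 3.1.* By (a), the seminorms $(\mathcal C(\cdot)/a_N)^{1/2}$ are Lipschitz on $C(\Omega)$ with constants $O_{\mathbb P}(1)$. The unit ball of $\mathcal H$ is precompact in $C(\Omega)$. Applying (b) on finite nets shows that the convergence in (b) is uniform on this ball. By Lemma 3.4, this is (3.1). Eigenvalues and isolated spectral projections are continuous in operator norm, which gives the remaining claims. ∎

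*Proof of the lower bound in Theorem 3.2.* Put $S=\sum_im_i\,\mathfrak K_{x_i}\otimes\mathfrak K_{x_i}$ and $M=\sum_im_i$. By Lemma 3.4 and (a), $\sin^{-2}\theta_j$ is at most the $j$th eigenvalue of $S$.

Split $\Omega$ into $n^d$ congruent boxes. Let $E\subset\mathcal H$ consist of the functions that are $L^2$-orthogonal, on each box, to all polynomials of degree less than $s$. Its codimension is at most $C_0n^d$. The Bramble–Hilbert lemma [17], Sobolev embedding and scaling give
$$\sup_\Omega|u|^2\le Cn^{d-2s}\|u\|^2,\qquad u\in E .$$
Hence the compression of $S$ to $E$ has trace at most $CMn^{d-2s}$, and its $n^d$th eigenvalue is at most $CMn^{-2s}$. By the min–max principle, the same bound holds for eigenvalue number $(C_0+1)n^d$ of $S$. Together with $\|S\|\le CM$, this gives $\sin^{-2}\theta_j\le CMj^{-2s/d}$ for every $j$. Finally, $M=O_{\mathbb P}(a_N)$. ∎

The upper bound is proved in Section 4.3.

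## 4. Local estimates

Put $h=N^{-1/d}$ and $U=(0,1)^d$. For a fixed parameter $t\ge1$, let $\ell=(t/N)^{1/d}$, and let $\mathcal Q$ be the set of open cubes of the grid $\ell\mathbb Z^d$ that lie in $\Omega$. They cover all of $\Omega$ except for volume $O(\ell)$. A cube $Q$ has center $c_Q$, and we identify it with $U$ by translation and dilation. Under this identification, its data become a pair $\omega_Q=(X_Q,Y_Q)$ of finite subsets of $U$.

### 4.1. Localizing the Sobolev norm

Let $m=\lceil s\rceil-1$. For integer $s$, put $|u|_{s,D}^2=\int_D|\nabla^su|^2$. Otherwise put
$$|u|_{s,D}^2=c_{d,s}\iint_{D\times D}\frac{|\nabla^mu(x)-\nabla^mu(y)|^2}{|x-y|^{d+2(s-m)}}\,dx\,dy .$$
The constant is chosen so that $|u|_{s,\mathbb R^d}=\|(-\Delta)^{s/2}u\|_{L^2}$; see [18]. On the torus, the same formula holds with $x\in\Omega$ and $y\in\mathbb R^d$. These energies are superadditive over disjoint sets, and dilation by $\ell$ multiplies them by $\ell^{d-2s}$. So if $v_Q$ is the rescaled restriction of $u$ to $Q$, then
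$$\|u\|^2\ge\ell^{d-2s}\sum_{Q\in\mathcal Q}|v_Q|_{s,U}^2. \tag{4.1}$$

The norm of $H^s(U)$ is equivalent to $|v|_{s,U}+\|v\|_{L^2}$, and it controls a Hölder norm of some exponent $\kappa_0>0$. If $|v|\le B$ on a $\delta$-dense subset of $U$, it follows that $\|v\|_\infty\le B+C\delta^{\kappa_0}(|v|_{s,U}+\|v\|_\infty)$. We always take $\delta$ small enough to absorb the last term, so that
$$\|v\|_\infty\le2B+C\delta^{\kappa_0}|v|_{s,U}. \tag{4.2}$$

The next lemma is an approximate converse to (4.1).

**Lemma 4.1 (Gluing).** *Let $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$, and let $\varepsilon>0$. There are $\delta,C_1>0$, independent of $t$ and $N$, with the following property for $\ell\le1$. Suppose that $v_Q\in H^s(U)$ and $|v_Q|\le B_Q$ on a $\delta$-dense set, for each $Q\in\mathcal Q$. Let $u$ equal the rescaled copy of $\chi v_Q$ on each $Q$, and zero elsewhere. Then*
$$\|u\|^2\le\ell^{d-2s}\sum_Q\big[(1+\varepsilon)|v_Q|_{s,U}^2+C_1B_Q^2\big].$$

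*Proof.* We first claim that
$$|\chi v|_{s,\mathbb R^d}\le|v|_{s,U}+C\|v\|_{H^m(U)}.$$
For integer $s$, this is Leibniz's rule. Otherwise, the terms of $\nabla^m(\chi v)$ in which a derivative falls on $\chi$ have $H^1$ norm at most $C\|v\|_{H^m}$. For the remaining term $\chi g$, with $g=\nabla^mv$, write
$$\chi(x)g(x)-\chi(y)g(y)=\chi(x)(g(x)-g(y))+(\chi(x)-\chi(y))g(y)$$
on $U\times U$. The first summand contributes at most $|v|_{s,U}$. The second summand and the complement of $U\times U$ contribute at most $C\|g\|_{L^2}$. This proves the claim. Since $H^s(U)\subset H^m(U)$ is compact, $\|v\|_{H^m}\le\varepsilon'|v|_{s,U}+C_{\varepsilon'}\|v\|_\infty$ for every $\varepsilon'>0$.

The pieces of $u$, including periodic copies on the torus, are at mutual distance at least $c\ell$. Off the diagonal, the kernel of $(-\Delta)^s$ is a constant multiple of $|x-y|^{-d-2s}$, with constant zero for integer $s$. By Young's inequality, the cross terms in $\|(-\Delta)^{s/2}u\|_{L^2}^2$ total at most $C\ell^{-2s}\|u\|_{L^2}^2$.

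Finally, $(\sigma^2+|\xi|^2)^s\le(1+\varepsilon')|\xi|^{2s}+C_{\varepsilon'}$. Combining these estimates gives
$$\|u\|^2\le\ell^{d-2s}\sum_Q\big[(1+\varepsilon/2)|v_Q|_{s,U}^2+C\|v_Q\|_\infty^2\big].$$
Now apply (4.2) with $\delta$ small. ∎

### 4.2. Cardinal functions

Fix $i$. List the other points $z_1,z_2,\dots$ of $X\cup Y$ by increasing distance from $x_i$, and put
$$\tau_j=\tau_j(i)=\min\{1,|z_j-x_i|/h\}.$$
A *cardinal function* $L_i$ equals $1$ at $x_i$ and $0$ at all other data points.

**Lemma 4.2.** *Fix $k\ge1$. If cardinal functions $L_i$ are supported in the open balls $B(x_i,h\tau_k)$ and satisfy $\|L_i\|^2\le Ch^{d-2s}W_i$, then*
$$\frac{\mathcal C(b)}{a_N}\le\frac C{N\Lambda_N}\sum_iW_i|b_i|^2. \tag{4.3}$$
*Such functions exist with*
$$W_i=\tau_k^{-2\nu}\prod_{j<k}(\tau_k/\tau_j)^2. \tag{4.4}$$

*Proof.* Cover the directions at a point $x$ by $C_d$ cones of angular diameter at most $\pi/3$. Among the centers in one cone whose balls contain $x$, take the one farthest from $x$. Its ball contains all the others, so there are at most $k$ such centers. The balls therefore have bounded overlap.

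In the integrals defining the $L^2$ norm and the seminorm of $\sum_ib_iL_i$, only boundedly many summands are then nonzero at each point or pair of points. Hence $\|\sum_ib_iL_i\|^2\le C\sum_i|b_i|^2\|L_i\|^2$. This proves (4.3), since $h^{d-2s}=a_N/(N\Lambda_N)$.

For (4.4), start from a smooth bump of radius $h\tau_k$ that equals $1$ at $x_i$. For each $z_j$ in the open ball, multiply by
$$1-\frac{\langle x-x_i,z_j-x_i\rangle}{|z_j-x_i|^2}.$$
After rescaling to the unit ball, this factor and its derivatives are $O(\tau_k/\tau_j)$. Scaling back gives (4.4). ∎

The two points of one snapshot are dependent, so we set aside the places where they are close. Call snapshot $j$ *short* if $|x_j-y_j|\le2h$. Let $I_0$ be the set of $i$ for which $x_i$ is within distance $h$ of a point of a short snapshot. It contains all short indices.

**Lemma 4.3.** *(a) For every $A>0$, $\ \sum_{i\in I_0}\tau_1(i)^{-A}=O_{\mathbb P}(1)$.*

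*(b) Suppose that $\varphi\ge1$, that $\varphi=1$ outside the open unit ball, and that $\int(\varphi^q-1)<\infty$. Then, uniformly in a deterministic point $x$,*
$$\mathbb E\prod_{j\text{ not short}}\varphi\Big(\frac{x_j-x}h\Big)^q\varphi\Big(\frac{y_j-x}h\Big)^q\le C .$$

*Proof.* A snapshot is short with probability $O(1/N)$. It has a point within $\tau h$ of a given location with probability $O(\tau^d/N)$, and its own two points are within $\tau h$ with probability $O(\tau^d/N)$. Hence $\mathbb E|I_0|=O(1)$.

For $\tau<1$, sum over the short snapshot, the index $i$ and the snapshot containing the nearest neighbor of $x_i$, allowing these to coincide. The same three estimates give $\mathbb E\,\#\{i\in I_0:\tau_1(i)\le\tau\}\le C\tau^d$. This proves (a).

A snapshot that is not short has at most one point in $B(x,h)$. Each of the independent factors in (b) therefore has mean at most $1+Ch^d\int(\varphi^q-1)$, which is $1+O(1/N)$. ∎

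### 4.3. Poisson approximation

Let $\Pi_a$ and $\Pi'_b$ be independent Poisson processes on $U$ with intensities $a$ and $b$. We use the Efron–Stein inequality in the following form [19, Theorem 3.1]. If $S$ is a square-integrable function of independent variables and $S^{(l)}$ is a function of all but the $l$th, then $\operatorname{Var}S\le\sum_l\mathbb E(S-S^{(l)})^2$.

**Lemma 4.4.** *Fix $t$. For $x\in Q\in\mathcal Q$, let $D_N(x)$ be the total variation distance between the laws of $\omega_Q$ and $(\Pi_{t\rho_X(x)},\Pi'_{t\rho_Y(x)})$. Then $\int D_N\to0$, also if two specified snapshots are deleted. For continuous $g$ and bounded measurable $\Phi$,*
$$\ell^d\sum_Qg(c_Q)\Phi(\omega_Q)\to\int_\Omega g(x)\,\mathbb E\,\Phi(\Pi_{t\rho_X(x)},\Pi'_{t\rho_Y(x)})\,dx$$
*in probability.*

*Proof.* Let $p_Q$ be the probability that both points of a snapshot lie in $Q$. Discarding such snapshots changes the law of $\omega_Q$ by at most $Np_Q$. Each snapshot then contributes at most one labeled point, with probability $O(1/N)$. The binomial law with parameters $N,p$ is within $Np^2$ of the Poisson law with the same mean [20]. So the resulting process is within $O(1/N)$ of a Poisson process with the same intensity.

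The distance between two Poisson processes is at most the $L^1$ distance between their intensities. Therefore
$$D_N(x)\le3Np_Q+\frac CN+N\int_Q\big(|\rho_X(z)-\rho_X(x)|+|\rho_Y(z)-\rho_Y(x)|\big)\,dz .$$
The first term integrates to at most $3t\,\mathbb P(|x_1-y_1|\le\sqrt d\,\ell)$, which tends to zero. The last integrates to $o(1)$, by continuity of translations in $L^1$. Deleting two snapshots changes $D_N$ by $O(1/N)$.

This proves convergence of the means. One snapshot affects at most two cubes, each by $O(1/N)$, so the variance is $O(1/N)$. ∎

For disjoint finite sets $X',Y'\subset U$, define the cell energy
$$\mathcal N(X',Y')=\min\{|v|_{s,U}^2:\ v=1\text{ on }X',\ v=0\text{ on }Y'\}.$$
By (4.1), if $f$ takes the constant value $f_Q$ on each cube of some subfamily of $\mathcal Q$, then
$$\mathcal C(f)\ge\ell^{d-2s}\sum_Q|f_Q|^2\mathcal N(\omega_Q), \tag{4.5}$$
with the sum over that subfamily. By (4.2), $\mathcal N(X',Y')\ge1$ whenever $X'\ne\emptyset$ and $Y'$ is dense enough. Hence
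$$\mathbb P\big(\mathcal N(\Pi_a,\Pi'_b)\ge1\big)>0\qquad\text{if }ab>0. \tag{4.6}$$

*Proof of the upper bound in Theorem 3.2.* Take $t=1$, and call $Q$ *active* if $\mathcal N(\omega_Q)\ge1$. By Lemma 4.4 and (4.6), there is $c_0>0$ such that, with probability tending to one, the active cubes have total volume at least $c_0$. We work on this event.

Split $\Omega$ into $n^d$ congruent boxes $B$, with concentric inner boxes $B'$ of relative volume $1-\varepsilon_1$. The cubes not contained in any $B'$ have total volume at most $\varepsilon_1|\Omega|+Cnh$. This is less than $c_0/2$ if $\varepsilon_1$ and $nh$ are small. Then at least $cn^d$ inner boxes each contain active cubes of total volume at least $cn^{-d}$.

For each of these boxes, take a rescaled bump $f_B$ that is supported in $B$ and equals $1$ on $B'$. For $f=\sum_B\beta_Bf_B$, inequality (4.5) and scaling give
$$\mathcal C(f)\ge ch^{-2s}n^{-d}\sum_B|\beta_B|^2,\qquad\|f\|^2\le Cn^{2s-d}\sum_B|\beta_B|^2 .$$
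By Lemma 3.4 and the min–max principle, $\sin\theta_j\le C(nh)^s$ for $j\le cn^d$. Taking $n=\lceil(j/c)^{1/d}\rceil$ proves the claim for $j\le c'N$. For larger $j$, it follows from $\sin\theta_j\le1$. ∎

## 5. Asymptotics of the capacity

We now prove Proposition 3.5. Given $f\in C(\Omega)$, let $f^\flat$ equal $f(c_Q)$ on each $Q\in\mathcal Q$ and $f$ elsewhere. Once (a) is known, $\mathcal C(f-f^\flat)=o_{\mathbb P}(a_N)$ for fixed $t$. We may therefore replace $f$ by $f^\flat$ in proving (b).

### 5.1. The bulk case

*Proof of (a).* Put $k=\lceil\nu\rceil$ and $\alpha=\min\{\nu,1\}$, so that $2\alpha<d$. The weight (4.4) is at most $\prod_{j\le k}\tau_j^{-2\alpha}$. Choose $q>1$ with $2\alpha q<d$, and let $\varphi(z)=|z|^{-2\alpha}$ in the unit ball.

If $i\notin I_0$, every other point within distance $h$ of $x_i$ belongs to a different snapshot that is not short. Apply Lemma 4.3(b) conditionally on snapshot $i$, and use Lemma 4.3(a) for $I_0$. This gives
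$$\frac1N\sum_iW_i^q=O_{\mathbb P}(1). \tag{5.1}$$
Together with (4.3), this proves (a). ∎

*Definition of $\gamma$.* Put $\gamma_t(a,b)=t^{-2s/d}\,\mathbb E\,\mathcal N(\Pi_{ta},\Pi'_{tb})$. For $t'>t$, the cube $U$ contains $\lfloor1/\lambda\rfloor^d$ disjoint cubes of side $\lambda=(t/t')^{1/d}$. Superadditivity gives $\gamma_{t'}\ge(\lambda\lfloor1/\lambda\rfloor)^d\gamma_t$. Hence
$$\gamma:=\lim_{t\to\infty}\gamma_t=\sup_t\gamma_t$$
exists in $[0,\infty]$. It is nondecreasing and homogeneous of degree $2s/d$ by construction. The substitution $v\mapsto1-v$ shows that it is symmetric. It vanishes if $ab=0$, and is positive otherwise by (4.6).

*Proof of (b): lower bound.* Since $\ell^{d-2s}=a_Nt^{-2s/d}\ell^d$, inequality (4.5) gives, for every $M$,
$$\frac{\mathcal C(f^\flat)}{a_N}\ge t^{-2s/d}\ell^d\sum_Q|f(c_Q)|^2\min\{\mathcal N(\omega_Q),M\}.$$
Apply Lemma 4.4, let $M\to\infty$, and then let $t\to\infty$ using Fatou's lemma. We obtain $\mathbb P(\mathcal C(f)/a_N>c)\to1$ for every $c<\int w|f|^2$.

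Take $f=1$ and independent uniform data on the unit cube. Comparison with (a) shows that $\gamma(1,1)<\infty$. By monotonicity and homogeneity, $\gamma$ is finite everywhere and $w$ is bounded.

*Proof of (b): upper bound.* Fix $\varepsilon>0$. Choose $\chi$ as in Lemma 4.1 with $|\{\chi=1\}|>1-\varepsilon$, and take $\delta,C_1$ from that lemma. Call $Q$ *good* if $X_Q$ is $\delta$-dense, $\#X_Q\le M$ and $\mathcal N(\omega_Q)\le M$. On good cubes, let $v_Q$ be $f(c_Q)$ times a minimizer for $\mathcal N(\omega_Q)$. On the other cubes, let $v_Q=0$.

The glued function $u$ vanishes on $Y$. By Lemmas 4.1 and 4.4,
$$\frac{\|u\|^2}{a_N}\le(1+\varepsilon)\int w|f|^2+C_1t^{-2s/d}\int_\Omega|f|^2+o_{\mathbb P}(1).$$
The residual $f^\flat-u$ is bounded on $X$ by $\|f\|_\infty$. It vanishes at those points of good cubes where $\chi=1$. By Lemma 4.4, the proportion of such points in $X$ converges in probability to
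$$\int_\Omega t^{-1}\,\mathbb E\big[\#(\Pi_{t\rho_X(x)}\cap\{\chi=1\});\ \text{good}\big]\,dx .$$
As $M\to\infty$ and then $t\to\infty$, this tends to $|\{\chi=1\}|$. Choose $t$ and $M$ so that it exceeds $1-\varepsilon$ and $C_1t^{-2s/d}\int_\Omega|f|^2\le\varepsilon$.

By (4.3) and Hölder's inequality, with probability tending to one,
$$\frac{\mathcal C(f^\flat-u)}{a_N}\le C\|f\|_\infty^2\,\varepsilon^{1-1/q}\Big(\frac1N\sum_iW_i^q\Big)^{1/q}.$$
The last factor does not depend on $\varepsilon$ and is $O_{\mathbb P}(1)$ by (5.1). Since $\mathcal C(f^\flat)^{1/2}\le\|u\|+\mathcal C(f^\flat-u)^{1/2}$ and $\varepsilon$ is arbitrary, (b) follows. ∎

### 5.2. The planar case

Now let $d=2$ and $s\ge2$. Here most of the capacity comes from rare near-collisions between $X$ and $Y$. For $0<\tau\le1$, define their cost by
$$p(\tau)=\tau^{-2}\quad(s>2),\qquad p(\tau)=\frac{\tau^{-2}}{1+|\log\tau|}\quad(s=2).$$
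A *link* is a pair $(x_i,z)$, where $z$ belongs to a different snapshot and $z=x_i+h\tau e$ with $|e|=1$ and $\tau<1$. It is *mixed* if $z\in Y$, and *close* if $N^{-1/2}\le\tau\le1/\log N$. Since the densities are bounded, every measurable $H\ge0$ satisfies
$$\mathbb E\sum_{\text{links}}H(\tau)\le CN\int_0^1H(\tau)\,\tau\,d\tau. \tag{5.2}$$
The integral of $2\pi\tau p(\tau)$ over the close range is asymptotic to $\Lambda_N$. Over the rest of $[N^{-1/2}/\log N,1]$, it is $o(\Lambda_N)$.

The logarithm for $s=2$ comes from the following construction.

**Lemma 5.1.** *Let $\psi\in C_c^\infty(\mathbb R^2)$ be real and equal to $1$ near $0$. For $|z|=\tau\to0$, put $A=\tau^2|\log\tau|/(4\pi)$, so that $A^{-1}\sim4\pi p(\tau)$ when $s=2$. There is $v_z$, supported in $\operatorname{supp}\psi$, with $v_z(0)=1$, $v_z(z)=0$ and $|v_z|_{2,\mathbb R^2}^2\sim A^{-1}$. For every square $D$ containing $\operatorname{supp}\psi$ in its interior and every $v\in H^2(D)$,*
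$$|v(z)-v(0)|\le(1+o(1))\sqrt A\,|v|_{2,D}+C\tau\|v\|_\infty .$$

*Proof.* The function $G(x)=|x|^2\log|x|/(8\pi)$ is the fundamental solution of $\Delta^2$. Put $J=\psi\cdot(G(\cdot-z)-G)$. Then $J(z)=-J(0)=A/2$ and $\|J\|_\infty=O(\tau)$. Moreover, $\Delta^2J-\delta_z+\delta_0$ is a function of size $O(\tau)$. Integration by parts gives
$$\int\nabla^2v:\nabla^2J=v(z)-v(0)+O(\tau\|v\|_\infty).$$
Taking $v=J$ yields $|J|_{2,\mathbb R^2}^2=A+O(\tau^2)$. Set $v_z=\psi/2-J/A$. The stated inequality follows from Cauchy–Schwarz. ∎

**Lemma 5.2.** *Proposition 3.5(a) holds in the planar case. Moreover, there are $q>1$ and a variable $Z\ge0$ attached to each link, with $\mathbb E[Z^q\mid\text{the two snapshots of the link}]\le C$, such that, uniformly in $b$,*
$$\frac{\mathcal C(b)}{a_N}\le\frac C{N\Lambda_N}\sum_{\text{close links }(x_i,z)}p(\tau)Z|b_i|^2+o_{\mathbb P}(1)\|b\|_\infty^2. \tag{5.3}$$

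*Proof.* Put $k=\lceil\nu\rceil+2$ and $\kappa=1/(2(k-2))$. For a direction $e$, let
$$\varphi_e(z)=|z|^{\kappa-2}\,|\sin\angle(z,e)|^{-1/2}$$
in the unit disc, and $\varphi_e=1$ outside it. Then $\int(\varphi_e^q-1)<\infty$ for some $q>1$. We claim that Lemma 4.2 applies with
$$W_i=p(\tau_1)\prod_{j\ge2}\varphi_e\Big(\frac{z_j-x_i}h\Big), \tag{5.4}$$
where $e$ is the direction of $z_1-x_i$.

Suppose first that $s>2$. If $\tau_2<\tau_k$, let $\vartheta$ be the angle at $x_i$ between $z_1$ and $z_2$. The line through $z_1$ and $z_2$ is at distance at least $h\tau_1|\sin\vartheta|/2$ from $x_i$. In the construction of $L_i$, one affine factor vanishing on this line can replace the first two factors. Up to a constant, the term $(\tau_k/\tau_2)^2$ in (4.4) can thus be replaced by
$$\min\{(\tau_k/\tau_2)^2,|\sin\vartheta|^{-2}\}\le(\tau_k/\tau_2)^{3/2}|\sin\vartheta|^{-1/2}.$$
If $\tau_2=\tau_k$, that term equals $1$ and no angular factor is needed. Since $\tau_2\le\tau_j$ for $j\ge2$,
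$$(\tau_k/\tau_2)^{3/2}\prod_{j=3}^{k-1}(\tau_k/\tau_j)^2\le\prod_{j=2}^{k-1}(\tau_k/\tau_j)^{2-\kappa}.$$
The total power of $\tau_k$ is now $2\lceil\nu\rceil-2\nu+3/2>0$. Dropping it gives (5.4).

Suppose next that $s=2$. If $\tau_1/\tau_2$ is small, rescale the function $v_z$ of Lemma 5.1 to the disc of radius $h\tau_2$. Otherwise, use the construction (4.4) with $k=2$. In both cases the weight is at most a constant times
$$\tau_2^{-2}p(\tau_1/\tau_2)\le p(\tau_1)(1+|\log\tau_2|)\le p(\tau_1)/\tau_2 .$$
This gives (5.4) again.

For $i\in I_0$, we keep the weights (4.4), whose sum is $O_{\mathbb P}(1)$. For $i\notin I_0$ with $\tau_1=1$, we have $W_i=1$. For the remaining $i$, we have $W_i\le p(\tau_1)Z$ for the link $(x_i,z_1)$. Here $Z$ is the product of the factors $\varphi_e$ over all snapshots that are not short, omitting the two snapshots of the link. Lemma 4.3(b) bounds its conditional $q$th moment.

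By (5.2), with probability tending to one, no link has $\tau<N^{-1/2}/\log N$. Among the other links, those that are not close contribute $o(N\Lambda_N)$ to $\mathbb E\sum p(\tau)Z$. The close links contribute $O(N\Lambda_N)$. Both assertions now follow from (4.3). ∎

We next compute the cost of an isolated link. Fix a closed square $U'\subset U$, a small $\delta>0$, and $0<\eta<\operatorname{dist}(U',\partial U)$. A link with $x_i\in Q\in\mathcal Q$ determines a triple $(\xi,e,\omega)$. Here $\xi\in U$ is the rescaled position of $x_i$, and $\omega$ is the rescaled set of data points in $Q$ other than $x_i$ and $z$.

Call a triple *good* if $\xi\in U'$, the set $\omega$ is $\delta$-dense, and the points of $\omega\cup\{\xi\}$ are at mutual distance at least $\eta$. A link is good if it is close and has a good triple. For large $N$, a square contains at most one good link, up to the order of its endpoints.

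For $s=2$, put $\mathcal D=4\pi$. For $s>2$, put
$$\mathcal D(\xi,e,\omega)=\min\{|v|_{s,U}^2:\ v=0\text{ on }\omega\cup\{\xi\},\ \partial_ev(\xi)=1\}.$$
Let $\psi_\xi$ be a translate of a fixed bump that equals $1$ on $B(\xi,\eta/4)$ and is supported in $B(\xi,\eta/2)$. Testing with $\psi_\xi(x)\langle x-\xi,e\rangle$ shows that $\mathcal D$ is bounded on good triples.

**Lemma 5.3.** *Fix $B$, and put $z=\xi+\tau e$. The following hold uniformly over good triples as $\tau\to0$.*

*(a) If $|v|\le B$ on $\omega\cup\{\xi\}$ and $v(z)=0$, then $|v|_{s,U}^2\ge p(\tau)\big(\mathcal D\,|v(\xi)|^2-o(1)\big)$.*

*(b) There is $v$ with $v(\xi)=1$, $\ v=0$ on $\omega\cup\{z\}$, and $|v|_{s,U}^2\le p(\tau)(\mathcal D+o(1))$.*

*Proof.* For $s=2$, apply Lemma 5.1 with $\psi_\xi$, and bound $\|v\|_\infty$ by (4.2).

Let $s>2$. Then $H^s(U)$ embeds in $C^{1,\kappa'}$ for some $\kappa'>0$. By (4.2), every $\tilde v$ that vanishes on $\omega\cup\{\xi\}$ satisfies
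$$\tilde v(z)=\tau\,\partial_e\tilde v(\xi)+O(\tau^{1+\kappa'}|\tilde v|_{s,U}). \tag{5.5}$$
For (a), take $\tilde v=v-\sum_{x\in\omega\cup\{\xi\}}v(x)\psi_x$. Then $\tilde v(z)=-v(\xi)$ and $|\tilde v|_{s,U}\le|v|_{s,U}+O(1)$. Combine (5.5) with $\sqrt{\mathcal D}\,|\partial_e\tilde v(\xi)|\le|\tilde v|_{s,U}$.

For (b), let $\tilde v$ attain the minimum defining $\mathcal D$. Then $\tilde v(z)\sim\tau$ by (5.5), and we take $v=\psi_\xi-\tilde v/\tilde v(z)$. ∎

Write $\mathbb E_x$ and $\mathbb P_x$ for expectation and probability when $\xi$ is uniform on $U$, $e$ is uniform on the circle, and $\omega=\Pi_{t(\rho_X+\rho_Y)(x)}$, all independent.

**Lemma 5.4.** *For continuous $g$ and bounded measurable $\Phi$,*
$$\frac1{N\Lambda_N}\,\mathbb E\sum_{\text{close mixed links}}p(\tau)g(x_i)\Phi(\xi,e,\omega)\to\int g\,\rho_X\rho_Y\,\mathbb E_x\Phi\,dx ,$$
*where links with $x_i$ outside the squares are omitted. For links that are not mixed, the same holds with $\rho_X^2$ in place of $\rho_X\rho_Y$. If $\Phi$ vanishes off good triples, the normalized sums also converge in probability.*

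*Proof.* Condition on the two snapshots of a link. One of their other points can lie in $Q$ only if that snapshot has length $O(\ell)$. By Hypothesis 2.1, such terms contribute $O(\Lambda_N)$ in total. We may therefore form $\omega$ from the other $N-2$ snapshots. The mean becomes
$$(N-1)\int\rho_X(x)g(x)\int_{\text{close}}\int_{|e|=1}p(\tau)\,\rho_Y(x+h\tau e)\,\mathbb E\,\Phi(\xi(x),e,\omega)\,de\,\tau\,d\tau\,dx .$$
We make three replacements, each with error $o(N\Lambda_N)$. First, replace $\rho_Y(x+h\tau e)$ by $\rho_Y(x)$, using continuity of translations in $L^1$. Second, replace $\omega$ by the Poisson process, using Lemma 4.4. Third, replace $\xi(x)$ by a uniform point. This is allowed because $g$, $\rho_X$ and $\rho_Y$ are $L^1$-close to their averages over the squares, and the Poisson law is Lipschitz in its intensity. The limit follows. Links that are not mixed are treated in the same way.

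For the last assertion, let $S$ be the sum, and let $S^{(l)}$ be its value after deleting snapshot $l$. A term can change only if that snapshot has a point in the link's square and the link is good before or after the deletion. Such a square contains at most $C(\eta)$ points. So each snapshot affects boundedly many terms, and each term is affected by boundedly many snapshots. By Efron–Stein and (5.2),
$$\operatorname{Var}S\le C\,\mathbb E\sum_{\text{close links}}p(\tau)^2\le CN\int_{N^{-1/2}}^1\tau^{-3}\,d\tau\le CN^2=o(N^2\Lambda_N^2).\qquad∎$$

*Proof of Proposition 3.5(b) in the planar case.* Put
$$\Sigma=\int|f|^2\rho_X\rho_Y\,t^{2-s}\,\mathbb E_x[\mathcal D;\ \text{good}]\,dx .$$
In the coordinates of $U$, a link has length $\tau/\sqrt t$. Uniformly over close links,
$$\ell^{2-2s}p(\tau/\sqrt t)\sim N^{s-1}t^{2-s}p(\tau).$$
Apply (4.1) and Lemma 5.3(a) in the squares that contain a good mixed link. Lemma 5.4 then gives
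$$\mathcal C(f^\flat)/a_N\ge\Sigma-o_{\mathbb P}(1). \tag{5.6}$$

We now identify the supremum of $\Sigma$. For $s>2$, let $\mathcal D_R$ be the minimum defining $\mathcal D$, taken on $(-R,R)^2$ with $\xi=0$, a uniform direction $e$, and one Poisson process of unit intensity on the plane. It is nondecreasing in $R$. Set $c_s=\sup_R\mathbb E\mathcal D_R$.

Put $\mu=t(\rho_X+\rho_Y)(x)$. By scaling, $\mu^{2-s}\mathcal D$ has the law of the same minimum on $\sqrt\mu\,(U-\xi)$. For $\xi\in U'$, this minimum lies between $\mathcal D_{c\sqrt\mu}$ and $\mathcal D_{\sqrt\mu}$. With $w=c_s\rho_X\rho_Y(\rho_X+\rho_Y)^{s-2}$, monotone convergence and Fatou's lemma give
$$\Sigma\le\int w|f|^2,\qquad\liminf_{t\to\infty}\,\lim_{\eta\to0}\Sigma\ge|U'|\int w|f|^2 .$$
These relations also hold for $s=2$, with $c_2=4\pi$. Letting $U'$ increase to $U$ in (5.6) proves the lower bound in (b). Comparison with (a) shows that $c_s<\infty$. For $s>2$, inequality (4.2) and the embedding in $C^1$ give $\mathcal D>0$ on good triples, so $c_s>0$.

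For the upper bound, fix $\varepsilon>0$ and take $|U'|>1-\varepsilon$. Choose $\chi=1$ near $U'$, and take $\delta$ from Lemma 4.1. In a square with a good mixed link, let $v_Q$ be $f(c_Q)$ times the function of Lemma 5.3(b). In a square with a good link that is not mixed, let $v_Q=f(c_Q)\psi_\xi$, whose energy is $O(1)=o(p(\tau))$. Elsewhere let $v_Q=0$.

Each $v_Q$ vanishes on a $\delta$-dense set. By Lemmas 4.1 and 5.4, the glued function satisfies
$$\|u\|^2/a_N\le(1+\varepsilon)\Sigma+o_{\mathbb P}(1).$$
It vanishes on $Y$, equals $f^\flat$ at the points of $X$ in good links, and vanishes at the other points of $X$. By (5.3),
$$\frac{\mathcal C(f^\flat-u)}{a_N}\le C\|f\|_\infty^2R_N+o_{\mathbb P}(1),\qquad R_N=\frac1{N\Lambda_N}\sum_{\text{close, not good}}p(\tau)Z .$$
Links with $x_i$ outside the squares contribute $O(\ell)$ to $\mathbb ER_N$. Hölder's inequality and Lemma 5.4 give
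$$\limsup_{N\to\infty}\mathbb ER_N\le C\Big(\int\rho_X(\rho_X+\rho_Y)\,\mathbb P_x(\text{not good})\,dx\Big)^{1-1/q},$$
where $C$ does not depend on $U'$, $\delta$, $t$ or $\eta$. Choosing $t$ large and then $\eta$ small makes the integral at most $C\varepsilon$. Markov's inequality and $\mathcal C(f^\flat)^{1/2}\le\|u\|+\mathcal C(f^\flat-u)^{1/2}$ complete the proof, since $\varepsilon$ is arbitrary. ∎

## 6. Examples

### 6.1. A cat map times a rotation

By Theorem 3.1, the angles of the observables retained at a fixed rank tend to zero. The retained subspace can nevertheless be nearly orthogonal to its own image, apart from the constants, while the dictionary contains an almost invariant subspace of the same dimension.

**Proposition 6.1.** *For every $r_0$, there are a volume-preserving affine map $F$ of a flat three-torus and a smooth Koopman eigenfunction $g$ with $|g|\equiv1$ such that the following hold. Take independent uniform states $x_i$ with $y_i=F(x_i)$, any $s>3/2$, any rank $r\le r_0$, and any fixed $n\ge1$. All limits are in probability.*

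*(a) At least $r-1$ of the principal angles between the PAD subspace and its image under $\mathcal K^*$ tend to $\pi/2$. The error of the PAD forecast of $g(F^n(x_0))$ tends to $1$, uniformly in $x_0$.*

*(b) The space $\mathcal V_X$ has an $r$-dimensional subspace for which all these angles, and the uniform forecast error for $g$, tend to $0$.*

*Proof.* Choose an integer $R\ge r_0$. Let $A$ be a power of $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$ so high that $|Ak|>R$ for every $k\in\mathbb Z^2$ with $0<|k|\le R$. Such a power exists because the contracting eigenline has irrational slope. On $(\mathbb R/\mathbb Z)^2\times(\mathbb R/(R+1)^{-1}\mathbb Z)$, put
$$F(x',x'')=\Big(Ax',\ x''+\frac{\sqrt2}{R+1}\Big),\qquad g(x)=e^{2\pi i(R+1)x''}.$$
The map has no fixed points, so Hypothesis 2.1 holds. The operator $\mathcal K$ is bounded and invertible on $\mathcal H$.

The weight $w$ is constant, so $T_w$ is diagonal in the Fourier basis, with eigenvalues decreasing in the frequency. Both the constants and $E=\operatorname{span}\{e^{2\pi ik\cdot x'}:|k|\le R\}$ are leading spectral subspaces separated by a gap, and $\dim E\ge r_0$. Let $P_0$ and $P_E$ be their projections, and put $P=P_r^{\rm pad}$. PAD subspaces are nested, so Theorem 3.1 gives
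$$\|(I-P_E)P\|\to0,\qquad\|(I-P)P_0\|\to0 .$$
By the choice of $A$, we have $P_E\mathcal K^*P_E=P_0$. Hence $P\mathcal K^*P\to P_0$ in norm. This limit has rank one and $\mathcal K^*$ is bounded below, so all but one of the cosines tend to zero. Since $P_0g=0$, the forecast tends to zero uniformly. This proves (a).

The space $E'=\operatorname{span}\{g,\dots,g^r\}$ reduces $\mathcal K$. The sample is almost surely dense, so the projections onto $\mathcal V_X$ converge strongly to the identity. The projection of $E'$ onto $\mathcal V_X$ therefore converges to $E'$, and it has the properties in (b). ∎

### 6.2. Rare, concentrated states

For a nonuniform invariant density, PAD uses the weight $\rho^{2s/d}$ and the SVD uses $\rho$. Since $2s/d>1$, PAD overweights small dense regions. We measure the effect by the mean square of the initialization error that appears in the pointwise bounds of [1, Section 4.3]:
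$$\mathcal I(P)=\int\frac{\|(I-P)\mathfrak K_x\|^2}{\|\mathfrak K_x\|^2}\,\rho(x)\,dx\in[0,1].$$

**Proposition 6.2.** *Fix a Matérn kernel on $\mathbb R^d$ with $d\ge2$, a rank $r$, and $0<\varepsilon<1/2$. There is a smooth map with an invariant density $\rho$ whose snapshots satisfy Hypothesis 2.1 and for which, with probability tending to one,*
$$\mathcal I(P_r^{\rm svd})\le2\varepsilon,\qquad\mathcal I(P_r^{\rm pad})\ge1-2\varepsilon .$$

*Proof.* Take disjoint balls with centers $c_0,\dots,c_r$. The ball around $c_0$ has radius $b$ and mass $1-\varepsilon$. Each of the others has radius $a$ and mass $\varepsilon/r$. Let $\rho$ be constant on each ball, and let $F$ be a smooth map that reflects each ball through its center. Then $\rho$ is invariant and Hypothesis 2.1 holds.

Choose $b$ so small that the projection onto $\mathfrak K_{c_0}$ has $\mathcal I<2\varepsilon$. The SVD minimizes the empirical version of $\mathcal I$ over projections of rank $r$. By (2.1), the empirical version converges uniformly over these projections, which proves the first inequality.

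Place $c_0$ so far from the other centers that the projection onto $\operatorname{span}\{\mathfrak K_{c_1},\dots,\mathfrak K_{c_r}\}$ captures at most a fraction $\varepsilon/2$ of $\|\mathfrak K_x\|^2$ for $x\in B(c_0,b)$. The $w$-mass of each small ball is a constant times $a^{d-2s}$, which diverges as $a\to0$. After division by this mass, $T_w$ converges in norm to $\sum_{l=1}^r\mathfrak K_{c_l}\otimes\mathfrak K_{c_l}$. For small $a$, it therefore has a gap at rank $r$, and $\mathcal I(P_r(w))>1-2\varepsilon$. Theorem 3.1 gives the second inequality. ∎

## 7. Conclusion

For Matérn kernels in dimension $d\ge2$ and independent snapshots satisfying Hypothesis 2.1, the leading RKHS principal angles reflect how two point clouds interleave. Their order is set by the kernel and the sample size, and their limiting constants and observables by the two marginal densities. A small angle in this setting is therefore not evidence that an observable is dynamically coherent. Proposition 6.1 shows that the same dictionary can contain much better reduced models than the one PAD selects.

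Our results do not cover dimension one, analytic kernels, or a positive numerical cut-off. Theorem 3.2 bounds every angle, but we identify the principal observables only at fixed rank. It remains open whether iterated pruning, which does use the pairing between $x_i$ and $y_i$, has a continuum limit that retains the dynamics.
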